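# The Generic Tubal Rank over a Learned Tensor Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract**
Tensor dictionary learning aligns a stack of images by writing it as a coefficient tensor of low tubal rank multiplied by three learned dictionaries. The model is known to reduce to tubal rank minimization when the third dictionary is the identity. We ask how small the tubal rank becomes when this dictionary is learned too. For $p$ generic complex $n\times n$ images and $r>p$ atoms, the answer is
$$n-\Big\lfloor\sqrt{n^2(1-p/r)+p-1}\Big\rfloor .$$
We prove this when $r/p$ stays in a compact subset of $(1,\infty)$ and $C\le p\le n^2/C$. We also prove it for all large $n$ when $p\ge3$ and $r$ are fixed, provided that $p$ is even or $r\le (p+1)^2/4$. In the second regime, merely appending free frames is optimal, except when $n$ solves one of finitely many Pell-type equations. As $p\to\infty$, a single fixed dictionary represents every real stack, aligned or not, with tubal rank at most $n(1-\sqrt{1-p/r})+o(n)$. The proofs determine dimensions of block term varieties with few large terms, using vector bundles on the projective line.

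**Keywords** Dictionary learning · Tubal rank · Generic rank · Block term decomposition · Matrix polynomial

## 1 Introduction

Low rank tensor models are a standard tool for aligning batches of images. In the data-driven tensor dictionary learning (DTDL) model of Yu and Bai [16], the tubal rank version of this task is
$$\min_{\mathcal L,D_i,\mathcal E,\Gamma}\ \operatorname{rank}_t(\mathcal L)+\lambda_1R_2(\mathcal E),\quad\text{s.t.}\quad \mathcal Y\circ\Gamma=\mathcal L\times_1D_1\times_2D_2\times_3D_3+\mathcal E. \tag{1}$$
Here $\mathcal Y\circ\Gamma$ is a transformed stack of $m\times n$ images, $R_2$ penalizes the error $\mathcal E$, and $D_3$ has $r$ columns, called atoms. Theorem 2 of [16] identifies (1) with ordinary tubal rank minimization if $D_3=I$. The method itself, however, learns $D_3$. So how low a tubal rank does a learned $D_3$ provide for data with no structure at all? Only a rank below this level can be evidence of structure.

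Let $p$ be the dimension of the span of the images, and assume $m\le n$. An exact representation requires $r\ge p$, and we study the redundant case $r>p$. Two lines of work are related to it.

**Transform based results:** The tubal framework [9] was extended to arbitrary invertible transforms in [8] and to data-dependent transforms in [10]. Jiang et al. [7] learned an overcomplete third-mode dictionary with low rank coefficient slices and proved convergence of their algorithm. To our knowledge, the rank that such a dictionary can reach has not been determined.

**Block term based results:** Over $\mathbb C$, the question is to find the least $k$ for which a generic $m\times n\times p$ tensor is a sum of $r$ terms of multilinear rank at most $(k,k,1)$ [5]. The case $k=1$ is the generic rank problem of Strassen [13] and Lickteig [11]. For larger $k$, generic uniqueness implies that these sums form a variety of the expected dimension. The uniqueness bounds collected and improved by Domanov and De Lathauwer [6, Table 1.1] require $r\le p$ or $(r-1)k<n$. Yang [15] also studies uniqueness below the filling range (see Remark 2). The general theorem of Taveira Blomenhofer and Casarotti [14] shows that the sums fill the space once $r\ge pmn/N+N$, where $N=k(m+n-k)+p-1$.

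These results do not reach the setting of (1), for two reasons: (1) generic data need $rk$ to be of order $pm$, far beyond the uniqueness bounds; (2) the number of atoms is much smaller than the dimension $N$ of one term. Our approach uses the Fourier structure of the model. At Fourier atoms, the obstruction to filling is a matrix polynomial with prescribed kernels at the roots of unity. We bound families of such polynomials through their image bundles. Counting homomorphisms through their images is an idea of Schofield [12]. Belkale [1] obtained a recursive criterion for closely related problems on the projective line. We need closed-form, quantitative estimates, and a further argument for the motion of the atoms.

The main results are the following.

(i) We find the exact generic tubal rank for the padding dictionary $[I_p\ \ 0]$. For square images this covers every $n$ and all $r>p\ge3$.

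(ii) We prove an explicit criterion for block term varieties with large terms to have the expected dimension, including in the filling range.

(iii) We deduce the exact generic tubal rank for a learned dictionary in the two regimes of the abstract. The first regime includes rectangular images.

(iv) We show that the same leading term is the worst case over all real square stacks when $p\to\infty$ and $p=o(n^2)$.

Section 2 collects background. Section 3 states the results, and Sect. 4 contains the dimension analysis. Examples and limitations appear in Sect. 5, followed by conclusions in Sect. 6.

## 2 Preliminary Knowledge on Tensors and Vector Bundles

We write $[r]=\{1,\dots,r\}$ and $x_+=\max\{x,0\}$. The frontal slices of $\mathcal X$ are $X^{(l)}$, and $\times_i$ is the mode-$i$ product. The pairing $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and all annihilators $U^\perp$ are bilinear. The Grassmannian of $k$-dimensional subspaces of $\mathbb C^m$ is $\operatorname{Gr}(k,m)$. "Generic" means outside a proper algebraic subset. Throughout,
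$$m\le n,\qquad s=r-p\ge1,\qquad z_i=\exp\big(2\pi\sqrt{-1}\,(i-1)/r\big),\quad i\in[r].$$

### 2.1 Tubal Rank

**Definition 1** *(Tubal rank)* The Fourier slices $\bar L^{(i)}$ of a tensor $\mathcal L$ with $r$ frontal slices are determined by
$$L^{(l+1)}=\frac1r\sum_{i=1}^r z_i^{\,l}\,\bar L^{(i)},\qquad 0\le l<r. \tag{2}$$
Its tubal rank is $\operatorname{rank}_t(\mathcal L)=\max_i\operatorname{rank}\bar L^{(i)}$.

The tensor $\mathcal L$ is real exactly when conjugate nodes $z_i$ carry conjugate Fourier slices.

### 2.2 Vector Bundles on the Projective Line

We use two standard facts.

**(F1)** Every vector bundle $E$ on $\mathbb P^1$ is a direct sum of line bundles $\mathcal O(d_l)$, and $\dim H^0(E)=\sum_l(d_l+1)_+$. If the global sections span at least $\rho$ dimensions of a general fibre, then at least $\rho$ of the $d_l$ are nonnegative.

**(F2)** The subbundles of $\mathcal O^m$ of rank $\rho$ and degree $-d$, if any exist, form a variety of dimension $\rho(m-\rho)+md$, and $d\ge0$. See [1, Proposition 2.2].

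Sections of $\mathcal O(p-1)$ are identified with polynomials of degree less than $p$.

## 3 Dictionary Tubal Rank

We first isolate the quantity minimized in (1). We then treat a fixed dictionary, a learned dictionary, and real data.

### 3.1 Reduction of the Model

**Definition 2** *(Dictionary tubal rank)* For a tensor $\mathcal X$ over $\mathbb F\in\{\mathbb R,\mathbb C\}$, let
$$\operatorname{rank}_{t,r}(\mathcal X)=\min\{\operatorname{rank}_t(\mathcal L):\ \mathcal X=\mathcal L\times_1D_1\times_2D_2\times_3D_3\},$$
where all factors are over $\mathbb F$ and $\mathcal L$ has $r$ frontal slices.

Absorbing $D_1,D_2$ into $\mathcal L$ replaces $\bar L^{(i)}$ by $D_1\bar L^{(i)}D_2^T$, which cannot increase its rank. We may therefore take $D_1=I$ and $D_2=I$. It follows that $\operatorname{rank}_{t,r}(\mathcal X)$ depends only on the span of the frontal slices, so it suffices to consider $\mathcal X\in\mathbb F^{m\times n\times p}$. When $D_1,D_2$ have at least $m,n$ columns, model (1) minimizes $\operatorname{rank}_{t,r}(\mathcal Y\circ\Gamma-\mathcal E)+\lambda_1R_2(\mathcal E)$.

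By (2), the complex tensors with $\operatorname{rank}_{t,r}\le k$ form the constructible set
$$\Sigma_k=\Big\{\sum_{i=1}^rA_i\otimes\boldsymbol c_i:\ \operatorname{rank}A_i\le k,\ \boldsymbol c_i\in\mathbb C^p\Big\}.$$
For $k\in[m]$, counting parameters gives $\dim\Sigma_k\le r(k(m+n-k)+p-1)$. Hence the generic value is at least
$$k_*=\min\{k\in[m]:\ r(k(m+n-k)+p-1)\ge pmn\}. \tag{3}$$

### 3.2 The Padding Dictionary

With $D_3=[I_p\ \ 0]$, the tensor $\mathcal L$ consists of $\mathcal X$ followed by $s$ freely chosen frames. This is a tubal analogue of the generic completion problem in [2].

**Theorem 1** *Let $k\in[m]$ and $\min\{p-1,\,s+1\}\ge 2n/m$. A generic $\mathcal X\in\mathbb C^{m\times n\times p}$ equals $\mathcal L\times_3[I_p\ \ 0]$ for some $\mathcal L$ of tubal rank at most $k$ if and only if*
$$rk(m+n-k)\ge pmn \tag{4}$$
*and*
$$\lfloor rk/m\rfloor+\lfloor rk/n\rfloor\ge p. \tag{5}$$

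**Corollary 1** *Let $m=n$, $r>p\ge3$ and $\kappa=1-\sqrt{1-p/r}$. The least such $k$ is*
$$\max\Big\{\lceil\kappa n\rceil,\ \big\lceil\lceil p/2\rceil\,n/r\big\rceil\Big\}.$$
*It equals $\lceil\kappa n\rceil$ if $p$ is even or $r\le(p+1)^2/4$.*

**Proof** Conditions (4) and (5) become $k\ge\kappa n$ and $rk\ge\lceil p/2\rceil n$. We have $2r\kappa=p+r\kappa^2$. Moreover, $r\kappa^2=(\sqrt r-\sqrt s)^2$ is at least $1$ exactly when $r\le(p+1)^2/4$. Thus $r\kappa\ge\lceil p/2\rceil$ in both stated cases. □

**Remark 1** By counting parameters, (4) is necessary for every fixed dictionary. In the last two cases of Corollary 1, no fixed dictionary therefore beats padding on generic data.

### 3.3 The Learned Dictionary

For a given $k$, put $a=k/m$, $b=k/n$ and
$$\ell(x)=ab+(1-a-b)x,\qquad \gamma=r\min\{\ell(1/r),\ \ell(1-1/r),\ (1-a)b\}-1. \tag{6}$$

**Theorem 2** *Let $k\in[m]$ satisfy* (5) *and $\gamma>0$. Suppose that a positive integer $h$ satisfies*
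$$h^2\ge r(2+s/\gamma),\qquad 2h\le k,\qquad (r-1)(k+h)\le(p-1)(m-2h). \tag{7}$$
*Then $\dim\Sigma_k=\min\{pmn,\ r(k(m+n-k)+p-1)\}$.*

Theorems 1 and 2 are proved in Sect. 4. Checking the hypotheses at $k=k_*$, as we do in Appendix A, answers our question.

**Theorem 3** *A generic $\mathcal X\in\mathbb C^{m\times n\times p}$ has $\operatorname{rank}_{t,r}(\mathcal X)=k_*$ in each of the following cases.*

*(i) For some $\lambda\ge2$, we have $n\le\lambda m$, $\ 1+1/\lambda\le r/p\le\lambda$ and $C\le p\le m^2/C$, where $C$ is a constant depending only on $\lambda$.*

*(ii) We have $r>p\ge3$, with $p$ even or $r\le(p+1)^2/4$, and $m=n$ is sufficiently large in terms of $p$ and $r$.*

*For $m=n$, the value in both cases is $n-\lfloor\sqrt{n^2(1-p/r)+p-1}\rfloor$.*

**Remark 2** Theorem 1.8(i) in the arXiv version of [15] asserts that generic decompositions are finite in number whenever $p\ge2$, $\binom mk\ge r$ and the parameter count is below $pmn$. That statement does not concern filling, and it needs further hypotheses. For $m=n=r=3$, $p=4$ and $k=2$, the singular matrices in the slice span form a plane cubic, and any three independent points on it give a decomposition. We do not use it.

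### 3.4 Real Image Stacks

Actual stacks are real and need not be generic. The next result, proved in Appendix B, covers them.

**Theorem 4** *Let $\mathbb F=\mathbb R$.*

*(i) Almost every $\mathcal X\in\mathbb R^{m\times n\times p}$ has $\operatorname{rank}_{t,r}(\mathcal X)\ge k_*$. In the cases of Theorem 3, equality holds on a nonempty open set.*

*(ii) Suppose that $p>25$ and $\theta:=p/\big(r(1-5/\sqrt p)\big)<1$. There is a matrix $D\in\mathbb R^{p\times r}$, depending only on $p$ and $r$, such that every $\mathcal X\in\mathbb R^{n\times n\times p}$ equals $\mathcal L\times_3D$ for a real $\mathcal L$ with*
$$\operatorname{rank}_t(\mathcal L)\le\big\lceil n(1-\sqrt{1-\theta})\big\rceil .$$

**Remark 3** Let $m=n$, $p\to\infty$ and $p=o(n^2)$. By Theorem 4, both the largest value of $\operatorname{rank}_{t,r}$ and its value at almost every real tensor are
$$n\big(1-\sqrt{1-p/r}\big)+o(n),$$
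uniformly in $r>p$. If $\theta\ge1$, then $1-p/r\le5/\sqrt p$ and the trivial upper bound $n$ suffices.

## 4 Dimension Analysis

In this section the field is $\mathbb C$. We fix $k\in[m]$ and use the following notation.

- $e=pmn-rk(m+n-k)$.
- $G=\operatorname{Gr}(k,m)^r\times\operatorname{Gr}(k,n)^r$, with points $(U,V)=(U_i,V_i)_{i\in[r]}$.
- $K(U,V)$ is the space of $m\times n$ matrix polynomials $\Phi$ of degree less than $p$ such that $\operatorname{im}\Phi(z_i)\subseteq U_i^\perp$ and $V_i\subseteq\ker\Phi(z_i)$ for all $i$.
- For matrices $A=(A_i)$ of rank $k$, with column spaces $U_i$ and row spaces $V_i$, the space $K(A)$ consists of all $\Phi\in K(U,V)$ with $\langle A_i,\Phi(z)\rangle\equiv0$ for all $i$.
- $P_i$ is the $(p-1)$-dimensional space of scalar polynomials of degree less than $p$ that vanish at $z_i$.

### 4.1 Reduction to Matrix Polynomials

The first lemma is Terracini's tangent space argument at the Fourier atoms.

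**Lemma 1** *For generic $(U,V)$, the set $\{\mathcal L\times_3[I_p\ \ 0]:\operatorname{rank}_t(\mathcal L)\le k\}$ has codimension $\dim K(U,V)$. For generic $A$, the set $\Sigma_k$ has codimension at most $\dim K(A)$.*

**Proof** Let $\boldsymbol c(z)=(1,z,\dots,z^{p-1})$. By (2), the first set is the image of $(A_i)\mapsto\sum_iA_i\otimes\boldsymbol c(z_i)$. Pair a tensor $\mathcal X$ with $\Phi=\sum_l\Phi_lz^l$ by $\sum_l\langle X^{(l+1)},\Phi_l\rangle$. Then $B\otimes\boldsymbol c(z_i)$ pairs to $\langle B,\Phi(z_i)\rangle$.

The tangent space to the rank $k$ matrices at $A_i$ is $U_i\otimes\mathbb C^n+\mathbb C^m\otimes V_i$. So $K(U,V)$ is the annihilator of the image of the differential. Letting the atoms move adds the spaces $A_i\otimes\mathbb C^p$, and the annihilator becomes $K(A)$. In characteristic zero, the dimension of the image is the maximal rank of the differential. □

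**Lemma 2** *For generic $U$, every nonzero $\boldsymbol f\in\mathbb C[z]^m$ with $\boldsymbol f(z_i)\in U_i^\perp$ for all $i$ has degree at least $\lfloor rk/m\rfloor$. The analogous statement holds for $V$.*

**Proof** The property is open, so one example suffices. Let $U_i$ be spanned by the coordinate vectors with indices $(i-1)k+1,\dots,ik$ modulo $m$. Each coordinate of $\boldsymbol f$ then has at least $\lfloor rk/m\rfloor$ distinct zeros. □

### 4.2 Analysis for the Padding Dictionary

Consider an irreducible constructible set $S$ of triples $(U,V,\Phi)$ with $0\ne\Phi\in K(U,V)$. We call $S$ *admissible* if its projection to $G$ is dense and its closure is invariant under the cyclic shift
$$\big((U_i,V_i)_i,\ \Phi(z)\big)\mapsto\big((U_{i+1},V_{i+1})_i,\ \Phi(z_2z)\big).$$
We freely replace $S$ by a dense open subset on which the discrete invariants under discussion are constant. Let $\rho$ be the rank of $\Phi$ over $\mathbb C(z)$, and put
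$$\nu=m-\rho,\qquad Y_i=\operatorname{im}\Phi(z_i),\qquad\Delta=\dim S-\dim G.$$
By cyclic symmetry, $y=\dim Y_i$ does not depend on $i$.

**Lemma 3** *If* (5) *holds, every admissible $S$ satisfies*
$$\Delta\le\frac\rho m\,(e-\gamma n\nu). \tag{8}$$

**Proof** **Step 1: The image bundle.** Let $B\subseteq\mathcal O^m$ and $B'\subseteq\mathcal O^n$ be the rank $\rho$ subbundles whose general fibres are the column and row spaces of $\Phi(z)$. Write their degrees as $-d$ and $-d'$, and put $w=\rho-y$. Let $E\subseteq B(p-1)$ be the subsheaf of sections whose value at each $z_i$ lies in $Y_i$. Then
$$\deg E=(p-1)\rho-d-rw.$$
The columns of $\Phi$ are sections of $E$ and span its general fibre. By (F1),
$$\dim H^0(E)=p\rho-d-rw. \tag{9}$$

A summand $\mathcal O(l)$ of $E$ gives a nonzero vector polynomial of degree at most $p-1-l$ whose value at $z_i$ lies in $Y_i\subseteq U_i^\perp$. Lemma 2 gives $l\le p-1-\lfloor rk/m\rfloor$. Summing over the summands, and repeating the argument for $\Phi^T$, we obtain
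$$d+rw\ge\rho\lfloor rk/m\rfloor,\qquad d'+rw\ge\rho\lfloor rk/n\rfloor.$$
The image of $\Phi:\mathcal O^n\to E$ is a subsheaf of full rank, isomorphic to the dual of $B'$. Hence $d'\le\deg E$, that is, $d+d'+rw\le(p-1)\rho$. Together with (5), this yields
$$p\rho\le d+d'+2rw\le(p-1)\rho+rw.$$
Therefore $x=w/\rho$ satisfies
$$1/r\le x\le(p-1)/r\le1-1/r. \tag{10}$$

**Step 2: Counting parameters.** By (F2), the data $(B,Y_1,\dots,Y_r)$ depend on at most $N_0=\rho\nu+md+rwy$ parameters. Given these, each $U_i\subseteq Y_i^\perp$ has $k(m-k)-ky$ parameters. Since generic $U$ occur, $N_0\ge rky$.

Next, $\Phi$ lies in $H^0(E)^n$, and each $V_i\subseteq\ker\Phi(z_i)$ has $k(n-k)-ky$ parameters. By (9),
$$\Delta\le(N_0-rky)+n(p\rho-d-rw)-rky.$$
The first bracket is nonnegative, so we may multiply it by $n/m\ge1$. This cancels $d$. Substituting $w=x\rho$, $y=(1-x)\rho$ and $\rho=m-\nu$ gives
$$\begin{aligned}\frac{m\Delta}{n\rho}&\le\nu+r(m-\nu)x(1-x)+m(p-rx)-rm(a+b)(1-x)\\&=\frac en+\nu-rQ,\end{aligned} \tag{11}$$
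where $Q=m(x-a)(x-b)+\nu x(1-x)$. Here we used $e/n=m\big(p-r(a+b-ab)\big)$.

**Step 3: A lower bound for $Q$.**

*Case 1.* $x\notin(b,a)$. Then $(x-a)(x-b)\ge0$. Since $m\ge\nu$,
$$Q\ge\nu\big((x-a)(x-b)+x(1-x)\big)=\nu\,\ell(x).$$

*Case 2.* $b<x<a$. The inequality $y\le m-k$ reads $m(a-x)\le\nu(1-x)$. Hence
$$Q\ge-\nu(1-x)(x-b)+\nu x(1-x)=\nu(1-x)b\ge\nu(1-a)b.$$

Since $\ell$ is affine, (6) and (10) give $rQ\ge(\gamma+1)\nu$ in both cases. Now (8) follows from (11). □

**Proof of Theorem 1** Condition (4) is necessary by counting parameters. For any $(U,V)$, counting linear equations gives nonzero vector polynomials $\boldsymbol f,\boldsymbol g$ of degrees at most $\lfloor rk/m\rfloor$ and $\lfloor rk/n\rfloor$ with $\boldsymbol f(z_i)\in U_i^\perp$ and $\boldsymbol g(z_i)\in V_i^\perp$. If (5) fails, then $0\ne\boldsymbol f\boldsymbol g^T\in K(U,V)$. So (5) is necessary by Lemma 1.

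Conversely, assume (4) and (5), and put
$$\sigma=-e/(mn)=s-r(1-a)(1-b)\ge0.$$
We have $rb\ge2$, since otherwise the left side of (5) is less than $2n/m+1\le p$. We claim that $\sigma+\gamma\ge0$, and check the three terms in (6).

First, $r\ell(1/r)=rab+1-a-b\ge1+a-b\ge1$.

Second, $\sigma+r\ell(1)=s\ge1$. The affine function $\sigma+r\ell$ is thus at least $1$ on $[1/r,1]$, and in particular at $1-1/r$.

Third, if $a\le1/2$, then $r(1-a)b\ge1$. If $a>1/2$, then $b>m/(2n)\ge1/(s+1)$, so $b\ge(1-b)/s$ and
$$\sigma+r(1-a)b\ge\frac{\sigma+r(1-a)(1-b)}s=1.$$
This proves the claim.

Suppose that $K(U,V)\ne0$ generically. Over the open set where their dimension is minimal, these spaces form a vector bundle. Its nonzero vectors form an admissible set with $\Delta\ge1$. But
$$e-\gamma n\nu=-n(\sigma m+\gamma\nu)\le-n\nu(\sigma+\gamma)\le0,$$
contradicting Lemma 3. Hence $K(U,V)=0$ generically, and Lemma 1 completes the proof. □

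### 4.3 Analysis for the Learned Dictionary

The spaces $Y_i$ need not be generic. The next lemma bounds how often an interpolation problem defined by them has extra solutions.

**Lemma 4** *Let $p\ge2$, let $W\subseteq\mathbb C^m$ have dimension $h$, and suppose that*
$$\chi:=(p-1)(m-h)-(r-1)(m-y)\ge(p-1)h.$$
*For $Y_2,\dots,Y_r\in\operatorname{Gr}(y,m)$, put*
$$F_0=\{\boldsymbol f\in W^\perp\otimes P_1:\ \boldsymbol f(z_i)\in Y_i\ \text{for } i\ge2\}.$$
*The set $Z_j$ of tuples with $\dim F_0=\chi+j$ and $W\cap Y_i^\perp=0$ for all $i\ge2$ has codimension at least $hj$ in $\operatorname{Gr}(y,m)^{r-1}$.*

**Proof** The space $F_0$ is the kernel of the evaluation map $W^\perp\otimes P_1\to\bigoplus_{i\ge2}\mathbb C^m/Y_i$. On $Z_j$, the dual of the cokernel is the $j$-dimensional space
$$R=\Big\{(\boldsymbol u_i)\in\bigoplus_{i\ge2}Y_i^\perp:\ \sum_{i\ge2}\phi(z_i)\boldsymbol u_i\in W\ \text{for all }\phi\in P_1\Big\}.$$

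Take a smooth point of $Z_j$ and a tangent vector $(\dot Y_i)$, where $\dot Y_i\in\operatorname{Hom}(Y_i,\mathbb C^m/Y_i)$. The kernels form a vector bundle on $Z_j$. So for each $\boldsymbol f\in F_0$ there is $\dot{\boldsymbol f}\in W^\perp\otimes P_1$ with $\dot{\boldsymbol f}(z_i)\equiv\dot Y_i\boldsymbol f(z_i)$ modulo $Y_i$. Consequently,
$$\sum_{i\ge2}\boldsymbol u_i^T\dot Y_i\boldsymbol f(z_i)=0\qquad(\boldsymbol u\in R,\ \boldsymbol f\in F_0). \tag{12}$$

There are $\boldsymbol f_1,\dots,\boldsymbol f_h\in F_0$ that are independent over $\mathbb C(z)$. Otherwise a coordinate projection would embed $F_0$ in $P_1^{h-1}$, contrary to $\dim F_0\ge(p-1)h$. We show that these vectors give $hj$ independent equations (12). A dependence among them consists of $\boldsymbol u^1,\dots,\boldsymbol u^h\in R$ with
$$\sum_{l=1}^h\boldsymbol u_i^l\otimes\boldsymbol f_l(z_i)=0\qquad(i\ge2).$$

Set $\boldsymbol u_1^l=-\sum_{i\ge2}\boldsymbol u_i^l$. Let $\boldsymbol\psi_l$ be the polynomial of degree less than $r$, with coefficients in $\mathbb C^m/W$, whose value at $z_i$ is the class of $\boldsymbol u_i^l$. The definition of $R$ gives $\sum_{i=1}^rz_i^c\,\boldsymbol\psi_l(z_i)=0$ for $0\le c<p$. By Fourier inversion, $\deg\boldsymbol\psi_l\le s$.

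The polynomial $\sum_l\boldsymbol\psi_l\otimes\boldsymbol f_l$ thus has degree at most $s+p-1=r-1$. It vanishes at $z_2,\dots,z_r$, and also at $z_1$ because $\boldsymbol f_l(z_1)=0$. So it is zero, and independence over $\mathbb C(z)$ forces every $\boldsymbol\psi_l$ to vanish. Hence $\boldsymbol u_i^l\in W\cap Y_i^\perp=0$ for $i\ge2$, and the dependence is trivial. □

**Proof of Theorem 2** Let $g$ be the generic dimension of $K(A)$. By Lemma 1 and the parameter count, it suffices to prove $g\le(e-r(p-1))_+$. Suppose that this fails.

**Step 1: An admissible set.** The pairs $(A,\Phi)$ with $\dim K(A)=g$ and $0\ne\Phi\in K(A)$ form an irreducible variety of dimension $\dim G+rk^2+g$. It is invariant under the cyclic shift. Its image $S$ under $(A,\Phi)\mapsto(U,V,\Phi)$ is therefore admissible. On $S$, define
$$\Lambda_i=\operatorname{span}\{\boldsymbol u^T\Phi(z)\boldsymbol v:\ \boldsymbol u\in U_i,\ \boldsymbol v\in V_i\}\subseteq P_i.$$
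By symmetry, its generic codimension $\delta$ in $P_i$ does not depend on $i$.

The identity $\langle A_i,\Phi(z)\rangle\equiv0$ imposes $p-1-\delta$ independent conditions on $A_i\in U_i\otimes V_i$. Hence $\Delta\ge g+r(p-1-\delta)$, which gives
$$\Delta>0,\qquad\Delta>e-r\delta. \tag{13}$$
Since $\Delta>0$ and $\rho\le m$, Lemma 3 gives $\Delta\le e-\gamma n\nu$. Thus
$$n\nu<r\delta/\gamma,\qquad\delta\ge1. \tag{14}$$

**Step 2: The kernels at the nodes are not much larger than prescribed.** Put $t=m-k-y\ge0$. Let $F$ be the space of vector polynomials of degree less than $p$ with $\boldsymbol f(z_i)\in Y_i$ for all $i$. It is the space of sections of a bundle of rank $m$ and degree $m(p-1)-r(m-y)$.

This bundle contains $\mathcal O(-s-1)^m$ as a subsheaf of full rank, so its summands have degree at least $-s-1$. At most $\nu$ summands are negative, because $F$ contains the columns of $\Phi$. By (F1),
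$$\dim F\le pm-r(m-y)+s\nu.$$
Choose first the $Y_i$, then $\Phi\in F^n$, and then the $U_i$ and $V_i$. This gives $\dim S\le M$, where
$$\begin{aligned}M&=ry(m-y)+n\big(pm-r(m-y)+s\nu\big)+rk(m+n-2y-2k)\\&=\dim G+e-rt(n-m+t)+ns\nu.\end{aligned} \tag{15}$$
By (13)–(15), $t^2<\delta(1+s/\gamma)$. Since $\delta<r$, (7) gives $t<h$.

**Step 3: A sharper count.** By (7), $k\ge2h$ and $m-k\ge3h$. For generic $U$ and $i\ge2$, it follows that
$$\dim(U_1\cap Y_i^\perp)\le\dim(U_1\cap U_i)+t=(2k-m)_++t\le k-h.$$
So a general $h$-dimensional subspace $W\subseteq U_1$ satisfies $W\cap Y_i^\perp=0$ for all $i\ge2$. Adjoining such a $W$ to the points of $S$ gives a set $\tilde S$ of dimension $\dim S+h(k-h)$. Since $m-y\le k+h$, the last inequality in (7) gives $\chi\ge(p-1)h$, and Lemma 4 applies. Restrict to a part of $\tilde S$ of full dimension on which $j=\dim F_0-\chi\ge0$ is constant.

Let $F_1=\{\boldsymbol f\in F:\boldsymbol f(z_1)=0\}$. The columns of $\Phi(z_1)$ span $Y_1$, so $\dim F_1=\dim F-y$. Counting equations also gives $\dim F_1\ge\chi+(p-1)h$.

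Pairing with a basis of $W$ defines a linear map $\pi:F_1\to P_1^h$ with kernel $F_0$. Its rank is at least $(p-1)h-j$. Therefore $\pi^{-1}(\Lambda_1^h)$ has codimension at least $(h\delta-j)_+$ in $F_1$. For every $\boldsymbol v\in V_1$, the polynomial $\Phi\boldsymbol v$ lies in this subspace. This restricts $k$ columns of $\Phi$ in a basis adapted to $V_1$.

We now choose the data in the following order.

| Data | Number of parameters, at most |
|---|---|
| $Y_1$, then $U_1\subseteq Y_1^\perp$ | $y(m-y)+k(m-y-k)$ |
| $W\subseteq U_1$ | $h(k-h)$ |
| $V_1$ | $k(n-k)$ |
| $\Lambda_1\subseteq P_1$ | $\delta(p-1)$ |
| $(Y_2,\dots,Y_r)\in Z_j$ | $(r-1)y(m-y)-hj$ |
| $\Phi$ | $n\dim F-ky-k(h\delta-j)_+$ |
| $U_i,V_i$ for $i\ge2$ | $(r-1)k(m+n-2y-2k)$ |

Since $k\ge h$, we have $hj+k(h\delta-j)_+\ge h^2\delta$. Adding the rows and subtracting $h(k-h)$ yields
$$\dim S\le M+\delta(p-1)-h^2\delta. \tag{16}$$

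**Step 4: Conclusion.** Combining (13)–(16), we get
$$e-r\delta<\Delta\le e+rs\delta/\gamma+\delta(p-1)-h^2\delta.$$
Dividing by $\delta\ge1$ gives $h^2<r+rs/\gamma+p-1<r(2+s/\gamma)$, which contradicts (7). □

## 5 Examples and Discussions

### 5.1 When Learning Helps

In case (ii) of Theorem 3, the best fixed dictionary gives $n-\lfloor n\sqrt{s/r}\rfloor$, by Corollary 1 and Remark 1. For large $n$, learning therefore saves at most one unit. It saves that unit exactly when some integer $x$ satisfies
$$0<rx^2-sn^2\le r(p-1).$$
This is a finite list of Pell-type equations, so only $O(\log T)$ image sizes $n\le T$ benefit.

**Example 1** Let $m=n=239$, $p=10$ and $r=20$. Since $2\cdot169^2-239^2=1$, we have $k_*=70$. At $k=70$, condition (5) holds, $\gamma>1.12$, and $h=15$ satisfies (7). A learned dictionary thus gives generic tubal rank exactly $70$. Every fixed dictionary needs at least $71$, and padding attains $71$.

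In case (i) with $m=n$, the saving is $\sqrt{n^2s/r+p-1}-n\sqrt{s/r}$, up to an error of at most one. It tends to infinity exactly when $p/n$ does.

For alignment, Theorem 4 provides a baseline. With $r=2p$ and $p$ large, every stack whose span has dimension $p$ has coefficients of tubal rank at most about $0.293n$. A tubal rank at this level says nothing further about whether the images are aligned.

### 5.2 Limitations

The exact formula is not proved for all formats. For fixed odd $p\ge3$ and $r>(p+1)^2/4$, padding stays above the parameter count for large $n$. For square images we then know only that the learned generic value lies between $k_*$ and $\lceil(p+1)n/(2r)\rceil$. The ratio of these bounds tends to a limit below $1+1/p$. Over $\mathbb R$, we have not excluded values above $k_*$ on other open sets.

The results concern the existence of exact representations in (1). They do not bound the norms of the coefficients, and they do not cover the hyper-Laplacian penalty that [16] adds to the model.

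## 6 Conclusions and Future Work

We determined the tubal rank that a learned third dictionary provides for generic data, in two broad ranges of formats. For square images with $p=o(n^2)$, its leading term is $n(1-\sqrt{1-p/r})$. This term comes from the redundancy of the dictionary, while learning contributes only the term $p-1$ under the square root. As $p$ grows, the same leading term is also the real worst case.

Two questions remain. The first is whether atoms outside the Fourier family remove the parity obstruction (5) and attain $k_*$ for odd $p$ and large $r$. The second is how much rank must be added to keep the coefficient tensor well conditioned.

## A Appendix: Proof of Theorem 3

**Proof** The lower bound is (3). For the upper bound it suffices to verify the hypotheses of Theorem 2 at $k=k_*$, because $\Sigma_{k_*}$ is then dense and constructible. Once $\gamma>0$ is known, we take $h=\lceil\sqrt{r(2+s/\gamma)}\rceil$.

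(i) Suppose that no constant works. Then there is a sequence of counterexamples with $p\to\infty$ and $r=o(m^2)$. Pass to a subsequence along which $a$, $b$ and $p/r$ converge, to $a_0$, $b_0$ and $\tau\in(0,1)$. By (3),
$$a_0+b_0-a_0b_0=\tau.$$
Since $a_0/\lambda\le b_0\le a_0$, this gives $0<b_0\le a_0<1$.

Condition (5) eventually holds because $a_0+b_0>\tau$. Moreover,
$$\gamma/r\to\min\{a_0b_0,\ (1-a_0)(1-b_0),\ (1-a_0)b_0\}>0.$$
Hence $h=O(\sqrt r)=o(m)$, and eventually $2h\le k$. Finally,
$$\frac{(r-1)(k+h)}{(p-1)(m-2h)}\to\frac{a_0}\tau<1.$$
So Theorem 2 applies far along the sequence, a contradiction.

(ii) Let $\kappa$ be as in Corollary 1. Then $a=b\to\kappa$ as $n\to\infty$.

If $r=(p+1)^2/4$, then $1-\kappa=(p-1)/(p+1)$ is rational. The nonnegative difference $\sqrt{n^2(1-\kappa)^2+p-1}-n(1-\kappa)$ tends to zero, so the two numbers eventually have the same integer part. Thus $k_*=\lceil\kappa n\rceil$, and Corollary 1 gives the upper bound. This includes the only case with $p=3$.

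In the other cases, $p\ge4$ and the computation in Corollary 1 gives the strict inequality $r\kappa>\lceil p/2\rceil\ge2$. So (5) holds for large $n$. Also $r(1-\kappa)=\sqrt{rs}>2$. Therefore
$$\gamma\to\min\big\{\kappa(r\kappa-2),\ (1-\kappa)(r(1-\kappa)-2),\ r\kappa(1-\kappa)-1\big\}>0,$$
where the last entry is positive because $r\kappa(1-\kappa)>2\max\{\kappa,1-\kappa\}\ge1$. Hence $h$ stays bounded. Since
$$p-1-(r-1)\kappa=(1-\kappa)(r\kappa-1)>0,$$
all of (7) holds for large $n$. □

## B Appendix: Proof of Theorem 4

**Proof** (i) Real tensors with $\operatorname{rank}_{t,r}<k_*$ lie in a proper complex algebraic subset, whose real points have measure zero.

Over either field, a tensor has tubal rank at most $k$ exactly when it is a t-product $\mathcal B*\mathcal C$ with inner dimension $k$. Here the t-product [9] multiplies corresponding Fourier slices. The polynomial map
$$(\mathcal B,\mathcal C,D)\mapsto(\mathcal B*\mathcal C)\times_3D$$
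has real coefficients. In the cases of Theorem 3, it has dense complex image for $k=k_*$. Some maximal minor of its Jacobian is then a nonzero polynomial, so it is nonzero at a real point. The real image thus contains an open set. Removing the algebraic subset above proves the claim.

(ii) Blekherman and Teitler [3] bound maximal rank by writing a point as a difference of two typical points. We let many blocks share the subtracted point. This is a simple instance of the cancellation and amplification method of Buczyński and Michałek [4]. Put
$$p_0=2\lceil\sqrt p/2\rceil,\qquad q=\lceil p/p_0\rceil,\qquad r_0=2\Big\lfloor\frac{r-1}{2(q+1)}\Big\rfloor.$$
Then $\sqrt p\le p_0<\sqrt p+2$, $\ p_0(q+1)\le p+2p_0$ and $r_0\ge r/(q+1)-2$. Hence
$$\frac{r_0}{p_0}\ge\frac r{p+2p_0}-\frac2{p_0}\ge\frac rp\Big(1-\frac{2p_0}p-\frac2{p_0}\Big)\ge\frac rp\Big(1-\frac5{\sqrt p}\Big)=\frac1\theta>1.$$
Let $k=\lceil n(1-\sqrt{1-\theta})\rceil$. Since $p_0\ge4$ is even, Corollary 1 shows that rank $k$ suffices generically for padding with $(p_0,r_0)$.

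Multiplying all nodes by a nonzero constant only rescales the frontal slices. We may therefore use the roots of $z^{r_0}=-1$ as nodes. Since $r_0$ is even, they form nonreal conjugate pairs $\zeta_i,\bar\zeta_i$. For complex matrices $A_i$ of rank at most $k$, define
$$\mu(A_1,\dots,A_{r_0/2})=\Big(2\operatorname{Re}\sum_i\zeta_i^{\,l}A_i\Big)_{0\le l<p_0}\in\mathbb R^{n\times n\times p_0}.$$
Write the matrix at each node as a product of an $n\times k$ and a $k\times n$ matrix. The parameters with conjugate factors at conjugate nodes are a real form of the complex parameter space, so they are Zariski dense in it. The Jacobian argument of part (i) shows that the image of $\mu$ has an interior point $\mathcal Z$. This image is also a cone.

Append zero slices to $\mathcal X$ and split it into blocks $\mathcal X_1,\dots,\mathcal X_q$ of $p_0$ slices each. For large $T>0$, the tensors $T\mathcal Z$ and $T\mathcal Z+\mathcal X_j$ all lie in the image of $\mu$. Thus there are tuples $A^0,\dots,A^q$ with
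$$\mathcal X_j=\mu(A^j)-\mu(A^0),\qquad j\in[q].$$

These tuples contain $(q+1)r_0/2\le\lfloor(r-1)/2\rfloor$ matrices of rank at most $k$. Use them as Fourier slices of $\mathcal L$ at distinct nodes $z_i$ in the upper half plane. Put their conjugates at the conjugate nodes and zero at all remaining nodes. Then $\mathcal L$ is real and has tubal rank at most $k$. Each slice of $\mathcal X$ is a real linear combination of the real and imaginary parts of these Fourier slices, and hence of the frontal slices of $\mathcal L$. The coefficients depend only on $p$ and $r$, and they form the required matrix $D$. □
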